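\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{When the maximizers of word2vec are spectral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Word2vec embeds $n$ elements in $\mathbb R^d$ by maximizing a nonlinear functional. Jaffe \textit{et al.} (2020) showed that this functional reduces to a spectral method on vectors with entries $\mathcal O(n^{-1/2})$, a region that in general does not contain its maximizers. We prove a spectral description of the global maximizers themselves, in every dimension and with no assumption on their size. The main hypothesis is that the inner products of the spectral embedding lie below a universal constant. For the symmetric functional and a doubly stochastic input, a fixed relative spectral gap suffices, and the error bound has optimal exponents and a constant independent of $n$ and $d$. With separate word and context vectors, a logarithmically large gap suffices, and we show that a fixed gap does not.
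\end{abstract}

\section{Introduction}

Word2vec \cite{mikolov} assigns vectors to $n$ elements, such as words or nodes of a graph, according to how often they occur together. We use the formulation of Jaffe, Kluger, Lindenbaum, Patsenker, Peterfreund and Steinerberger \cite{jaffe}. The input is a row-stochastic matrix $P\in\mathbb R^{n\times n}$. For $1\le d<n$, one seeks $W,V\in\mathbb R^{n\times d}$, with rows $w_i$ and $v_j$, that maximize
\[
L(W,V)=\Tr(W^TPV)-\sum_{i=1}^n\log\Big(\sum_{j=1}^n e^{\ip{w_i}{v_j}}\Big).
\]
The symmetric functional is $L(W)=L(W,W)$.

Let $M=P-\frac1n\mathbf 1$, where $\mathbf 1$ is the all-ones matrix. The main theorem of \cite{jaffe} says that if $d=1$ and $\|w\|_\infty,\|v\|_\infty\lesssim n^{-1/2}$, then
\begin{equation}\label{eq:old}
L(w,v)=\ip{w}{Mv}-\frac{\|w\|^2\|v\|^2}{2n}-n\log n+\mathcal O(n^{-1}).
\end{equation}
This suggests that word2vec computes the leading singular vectors of $M$. In the symmetric case it suggests the maximizer $\sqrt{\lambda n}\,u$, where $(\lambda,u)$ is the leading eigenpair, and the experiments in \cite{jaffe} support this. The prediction does not follow from \eqref{eq:old}, for two reasons. The candidate has norm $\sqrt{\lambda n}$, while \eqref{eq:old} covers norms $\mathcal O(1)$. More seriously, no expansion at the origin can exclude a better embedding that has a few very large entries.

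In this paper we compare the spectral embedding with \emph{all} other embeddings. The prediction turns out to be correct for both functionals, under different gap conditions. The difference is real: there are symmetric matrices $P$ for which the maximizers of $L(w)$ are spectral while the near-maximizers of $L(w,v)$ are not.

\section{Motivation and Related works}

Guarantees for spectral methods can be transferred to word2vec only once the two embeddings are known to be close. When $d$ is large enough to remove the rank constraint, the negative sampling version of word2vec factorizes an explicit matrix \cite{levy,qiu}. In low dimension, Karkada \textit{et al.} \cite{karkada} solve a quartic approximation of the loss and compare it with word2vec empirically. Training from a small initialization is studied in \cite{harker24,trajectory}. Global optimizers have been analyzed for stochastic block models by Harker and Bhaskara \cite{harker23} and by Davison, Morgan and Ward \cite{davison}.

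The closest result that we know for general $P$ is due to Huang, Xu, Zheng and Wornell \cite{huang}; the idea also appears in Goodman's work on contingency tables \cite{goodman}. On a given finite alphabet, they identify the optimal softmax features with singular vectors as $\|M\|_F\to0$. In that limit all centered logits of the optimizer are small. Our bounds are non-asymptotic and see the remainder of the spectrum only through its largest element. Thus $\|M\|_F$ may be arbitrarily large, and the logits of a maximizing sequence may diverge. Sparse inputs require this generality, since $\|M\|_F^2\ge n/D-1$ when each row of $P$ has at most $D$ nonzero entries.

Several tools are borrowed. Lemma \ref{lem:weights} is due to Cohen \textit{et al.} \cite{cohen}. Lemma \ref{lem:dual} is a variant of the variational formula of Feydy \textit{et al.} \cite[Proposition 3]{feydy}. Its Gaussian case \eqref{eq:gauss} is a form of Gaussian extremality for self-couplings, for which see Zou \textit{et al.} \cite{zou}; we claim no novelty for it. The second inequality in \eqref{eq:procrustes} is standard in low-rank factorization \cite{tu}, and the use of the Hellinger distance for likelihood maximizers is classical \cite{geer}. The new steps are the low-rank majorant in Lemma \ref{lem:majorant} and the non-Gaussian lower bound \eqref{eq:cubic}.

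\section{Results}

In \S 3.1 we treat $L(W,V)$ and in \S 3.2 the symmetric functional. In \S 3.3 we record two bounds that need no smallness assumption. The proofs are in \S 4, and \S 5 contains the examples that show sharpness.

We write $\E_i$ and $\E_j$ for averages over one index and $\E$ for the average over all indices. Norms without a subscript are Euclidean or operator norms. The constants $C$, and those implicit in $\lesssim$ and $\asymp$, are universal, and $\eps_0>0$ is a sufficiently small universal constant. With $\bar v=\E_jv_j$, we normalize the functional as
\begin{equation}\label{eq:F}
F=\frac Ln+\log n=\frac1n\Tr(W^TMV)-\Phi(W,V),\qquad
\Phi(W,V)=\E_i\log\E_je^{\ip{w_i}{v_j-\bar v}}.
\end{equation}

\subsection{With context vectors, a logarithmic gap suffices}

The functional depends on $(W,V)$ only through the kernel
\[
Q_{ij}=e^{\ip{w_i}{v_j}}\big/\,\E_le^{\ip{w_i}{v_l}}.
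\]
Indeed, $F=\E[K\log Q]$ with $K=nP$, the operations being entrywise. We compare kernels in the Hellinger distance, $H(Q,Q')^2=\E(\sqrt Q-\sqrt{Q'})^2$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M\neq0$, and let $M_d$ be its singular value decomposition truncated at rank $d$. The \emph{spectral embedding} is any pair $(W_0,V_0)$ with $W_0V_0^T=t:=nM_d$. We denote its kernel by $Q^0$ and put
\[
\eps=\max_{i,j}|t_{ij}|,\qquad \tau=(\E t^2)^{1/2}=(\sigma_1^2+\dots+\sigma_d^2)^{1/2}\le\eps .
\]
The supremum of $L$ need not be attained, so we consider every embedding that does at least as well as the spectral one.

\begin{theorem}[Spectral Maximizers]\label{thm:general}
Suppose $\eps\le\eps_0$. Let $\ell=\log(1/\tau)$ if $d=1$, and $\ell=d^2\log^2n$ if $d\ge2$. Then
\begin{equation}\label{eq:value}
\Big|\sup_{W,V}F(W,V)-\frac{\tau^2}2\Big|\lesssim\eps\tau^2+\ell\,\sigma_{d+1}^2 ,
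\end{equation}
and every $(W,V)$ with $L(W,V)\ge L(W_0,V_0)$ satisfies
\begin{equation}\label{eq:hell}
H(Q,Q^0)\lesssim\eps\tau+\sqrt\ell\,\sigma_{d+1}.
\end{equation}
\end{theorem}

The zero embedding is at distance $(\frac12+\mathcal O(\eps))\tau$ from $Q^0$, so the relative error in \eqref{eq:hell} is of order $\eps+\sqrt\ell\,\sigma_{d+1}/\tau$. Since $(e^{x/2}-1)^2\gtrsim\min(1,x^2)$, there are row constants $c_i$, which the softmax ignores, such that
\[
\E\min\big\{1,(\ip{w_i}{v_j}-t_{ij}-c_i)^2\big\}\lesssim H(Q,Q^0)^2 .
\]
When the relative error tends to $0$, we therefore have $\ip{w_i}{v_j}=t_{ij}+c_i+o(\tau)$ for all but $o(n^2)$ pairs.

In \eqref{eq:old}, all inner products must be $\mathcal O(1/n)$. Here those of the spectral embedding may be of constant size, and those of its competitors are unrestricted. For $d=1$, the setting of \eqref{eq:old}, the bounds do not involve $n$, and the gap condition is
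\[
\sigma_1/\sigma_2\gg\sqrt{\log(1/\sigma_1)}.
\]
This threshold is sharp (\S 5.1). For every fixed $d\geq2$, the factor $\log^2n$ in \eqref{eq:value} is also sharp (\S 5.2).

\subsection{In the symmetric case, a fixed gap suffices}

Let $\Pi=I-\frac1n\mathbf 1$ and $S=\frac12\Pi(P+P^T)\Pi$, so that $S=M$ when $P$ is symmetric. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$, with orthonormal eigenvectors $u_k$. Suppose that $\lambda_d>\max(\lambda_{d+1},0)$. Since $0$ is an eigenvalue of $S$, we have $\lambda_{d+1}\ge0$.

The spectral embedding is now the matrix $Z$ with columns $\sqrt{\lambda_kn}\,u_k$, $k\le d$, and rows $z_i$. We define $Q^0,\eps,\tau$ from $t=ZZ^T$, so that $\eps=\max_i\|z_i\|^2$ and $\tau^2=\lambda_1^2+\dots+\lambda_d^2$. The relative gap and the imbalance of the columns are
\[
\kappa=1-\frac{\lambda_{d+1}}{\lambda_d},\qquad \zeta=\max_j\Big|\sum_iP_{ij}-1\Big| .
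\]
Symmetric co-occurrence counts with a uniform prior give $\zeta=0$.

\begin{theorem}[Symmetric Spectral Maximizers]\label{thm:sym}
Suppose $\eps\le\eps_0$ and $\zeta\le\tau$, and let
\[
\eta=\frac{\eps}{\kappa^{3/2}}+\frac{\zeta}{\kappa\tau}.
\]
If $L(W)\ge L(Z)$, then the centered embedding $X=\Pi W$ satisfies
\[
\|XX^T-ZZ^T\|_F\lesssim\eta\,\|ZZ^T\|_F .
\]
If also $\eta':=(\eps/\lambda_d)^{3/2}\eta\le\eps_0$, then $L$ attains its maximum, and every such $W$ satisfies
\[
\min_{U\in O(d)}\|WU-Z\|_F\lesssim\eta'\,\|Z\|_F .
\]
\end{theorem}

For example, let $d=1$, $\zeta=0$, $\|u_1\|_\infty\lesssim n^{-1/2}$ and $\lambda_2\le0.99\lambda_1$. Once $\lambda_1$ is below a constant, every global maximizer equals $\pm\sqrt{\lambda_1n}\,u_1$ up to a relative error $\mathcal O(\lambda_1)$, uniformly in $n$. Both exponents in $\eps\kappa^{-3/2}$ are optimal (\S 5.3), although linear perturbation theory would suggest $\eps/\kappa$.

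\subsection{Large eigenvalues}

The Gaussian inequality \eqref{eq:gauss} has two further consequences. For $\lambda<1$ put $J(\lambda)=-\frac12\log(1-\max(\lambda,0)^2)$.

\begin{proposition}[Bounds without smallness]\label{prop:large}
(a) Let $P$ be doubly stochastic with $\lambda_1<1$. For every $W$, with $\mathcal W$ the column space of $\Pi W$,
\[
F(W)\le\sum_{k\le d}J(\lambda_k)-\big(J(\lambda_d)-J(\lambda_{d+1})\big)\sum_{k\le d}\operatorname{dist}(u_k,\mathcal W)^2 .
\]
(b) Let $P$ be any real matrix and $0<\alpha\le1$. If $L(W)\ge L(0)$ and $\Tr(W^TPW)\le(1-\alpha)\|W\|_F^2$, then
\[
\|W\|_F^2\le\frac{nd}{\alpha}\log\frac2\alpha .
\]
\end{proposition}

To illustrate (a), let $d=1$, $\lambda_1=\frac12$, $\lambda_2\le\frac14$, and let $u_1$ have entries $\pm n^{-1/2}$. Then $F(Z)=\frac14-\log\cosh\frac12$, and every $w$ with $L(w)\ge L(Z)$ has absolute correlation at least $0.93$ with $u_1$. Part (b), with $\alpha=1-\|P\|>0$, removes the factor $\log n$ from \cite[Theorem 3.2]{jaffe}, as asked for there.

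\subsection{Outlook}

When $\eps$ is small, the results answer the question in \cite{jaffe} of whether word2vec differs from the associated spectral method.
\begin{enumerate}
\item The symmetric functional agrees with it to leading order, given a fixed gap and balanced columns.
\item With context vectors, the same holds given a logarithmic gap.
\item Below that gap, one context coordinate can combine many scales and gain much more than any singular vector predicts.
\end{enumerate}
The two theorems do not cover eigenvalues close to $1$, which arise from narrow kernels; there we only have Proposition \ref{prop:large}. For $d\ge2$, we do not know whether the factor $d^2$ in $\ell$, or the power of $\log n$ in \eqref{eq:hell}, is optimal.

\section{Proofs}

Put $\phi(x)=e^x-1-x$ and $h(x)=\min(x^2,|x|)$. We use the elementary bounds
\begin{equation}\label{eq:phi}
\phi(x)\ge h(x)/3,\qquad\phi(x)\ge(e^{x/2}-1)^2,\qquad\phi(x)\le x^2\ \text{ for }|x|\le1 .
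\end{equation}
The matrices $M$ and $S$ annihilate constant vectors, so in both theorems the rows of $t$ have mean zero. Hence $1\le\E_le^{t_{il}}\le1+\E_lt_{il}^2$. The remainder $R=1+t-Q^0$ therefore obeys $|R_{ij}|\le t_{ij}^2+2\E_lt_{il}^2$, and
\begin{equation}\label{eq:R}
\tfrac12\le Q^0\le2,\qquad|R_{ij}|\le3\eps^2,\qquad(\E R^2)^{1/2}\le3\eps\tau .
\end{equation}

\subsection{Word and context vectors}

The operator norm of $M-M_d$ controls its pairing with a matrix of small rank and small Frobenius norm. The matrix $\log(Q/Q^0)$ has small rank but may have huge negative entries, and entrywise truncation destroys the rank. Since $P\ge0$, we may replace it by any entrywise majorant. To build a good one we use the following result.

\begin{lemma}[{\cite[Lemma 1]{cohen}}]\label{lem:weights}
Let $\mathcal V\subset\mathbb R^n$ be a subspace of dimension at most $r$, and let $q\ge1$. There is $s\in[0,1]^n$, with at most $qr$ entries different from $1$, such that
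\[
q\max_j(s_jy_j)^2\le\sum_j(s_jy_j)^2\qquad\text{for all }y\in\mathcal V.
\]
\end{lemma}

In the language of \cite{cohen}, all leverage scores of the reweighted basis matrix are at most $1/q$.

\begin{lemma}[Low-rank majorant]\label{lem:majorant}
In the setting of Theorem \ref{thm:general}, put $\delta=\tau^4$. For the kernel $Q$ of any $(W,V)$, there are a matrix $f$ with $f_{ij}\ge\log(Q_{ij}/Q^0_{ij})$ and a number $\Gamma\ge0$ such that
\[
\E[Q^0f]\le-\frac\Gamma2+2\delta,\qquad\E h(f)\lesssim\Gamma,\qquad H(Q,Q^0)^2\lesssim\Gamma+\delta,\qquad\rank(f)\,\E f^2\lesssim\ell\,\Gamma .
\]
\end{lemma}

\begin{proof}
We construct $f$ row by row, together with a number $\gamma\geq0$ for each row, and let $\Gamma$ be the sum of these numbers divided by $n^2$. Fix a row and write $Q_j$ and $k_j$ for its entries in $Q$ and $Q^0$. Then $\sum Q_j=\sum k_j=n$ and $\frac12\le k_j\le2$.

\emph{The case $d\ge2$.} The vector $y=\log(Q/k)$ lies in the span $\mathcal V$ of the constant vector and the columns of $V$ and $V_0$. This space is the same for all rows and has dimension at most $r=2d+1$. Moreover $y_j\le\beta:=\log(2n)$, and $\beta\ge1$. Put $T=150r\beta$.

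Let $q$ run through the powers of two from $1$ up to the first one that is at least $n$. Choose weights $s^{(q)}$ as in Lemma \ref{lem:weights}, taking $s^{(q)}\equiv1$ for the first $q$ and $s^{(q)}\equiv0$ for the last. Let $m(q)=\max_j|s^{(q)}_jy_j|$. If $m(1)\le T$, put $B=\emptyset$. Otherwise choose $q$ with $m(q)>T\ge m(2q)$ and put
\[
B=\{j:s_j^{(2q)}\ne1\},\qquad g_j=Ts_j^{(q)}y_j/m(q).
\]
Then $|B|\le2qr$, each $g_j$ lies between $0$ and $y_j$, $\max|g_j|=T$, and $\sum g_j^2\ge qT^2$. In either case $|y_j|\le T$ outside $B$. Writing $g^\pm$ for positive and negative parts, define
\[
f_j=\begin{cases}y_j,&j\notin B,\\ g_j+\beta,&j\in B,\end{cases}
\qquad
\gamma=\sum_{j\notin B}k_j\phi(y_j)+\sum_{j\in B}(Q_j+k_jg_j^-).
\]
On $B$ we have $g_j\ge y_j$ if $y_j<0$, and $g_j+\beta\ge\beta\ge y_j$ otherwise. So $f\ge y$.

We claim that $\beta|B|\le\gamma/12$. By \eqref{eq:phi}, outside $B$ we have $g_j^2\le y_j^2\le Th(y_j)\le6Tk_j\phi(y_j)$. On $B$ we have $g_j^2\le\beta^2+2Tk_jg_j^-$. Thus, if $B\neq\emptyset$,
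\[
75\beta|B|\le qT\le\frac1T\sum_jg_j^2\le6\gamma+\beta|B|,
\]
which proves the claim. From $k_jy_j=Q_j-k_j-k_j\phi(y_j)$ we now get
\[
\sum_jk_jf_j=-\gamma+\sum_{j\in B}k_j(1+g_j^++\beta)\le-\gamma+6\beta|B|\le-\frac\gamma2 .
\]
Again by \eqref{eq:phi},
\[
\sum_jh(f_j)\le6\gamma+2\beta|B|\le7\gamma,\qquad\sum_j\big(\sqrt{Q_j}-\sqrt{k_j}\big)^2\le\gamma+2|B|\le2\gamma .
\]
Since $|f_j|\le2T$, we also have $\sum f_j^2\le14T\gamma$. The rows of $f$ that use a given $q$ lie in a common space of dimension at most $2r+1$, and the unmodified rows lie in $\mathcal V$. Hence $\rank(f)\lesssim d\log n$, and all four estimates follow.

\emph{The case $d=1$.} Order the columns so that $v$ is nondecreasing. Now let $y=\log Q$, which is an affine function of $v$. We treat rows where $y$ is nondecreasing; for the others, reverse the order. Monotonicity gives
\[
y_j\le\omega_j:=\log\frac n{n-j+1},\qquad\text{where }\sum\omega_j\le n,\quad\sum\omega_j^2\le2n .
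\]
In particular $y_j\le\log2$ for $j\le n/2$. Let $p$ be the number of indices with $y_j<-50$, and define $g\ge y$ as follows.
\begin{enumerate}
\item[(i)] If $p\ge n/4$, let $g_j=-50$ for $j\le\lceil n/4\rceil$ and $g_j=\omega_j$ otherwise.
\item[(ii)] If $\delta n<p<n/4$, let $q$ be the power of two with $q\le p<2q$. Let $g_j=-50$ for $j\le q$, $g_j=\log2$ for $q<j\le2q$, and $g_j=y_j$ otherwise.
\item[(iii)] If $p\le\delta n$, let $g_j=\log2$ for $j\le\delta n$ and $g_j=y_j$ otherwise.
\end{enumerate}
Put $f=g-\log k$. Counting the values of $q$, there are $\mathcal O(\log(1/\delta))$ possible forms of $g$, and each ranges over a space of dimension at most $3$. The rows of $\log Q^0$ span at most two dimensions. So $\rank(f)\lesssim\ell$, and it remains to show
\begin{equation}\label{eq:row}
\sum_jk_jf_j\le-\frac\gamma2+2\delta n,\qquad\sum_jf_j^2\lesssim\gamma,\qquad\sum_j\big(\sqrt{Q_j}-\sqrt{k_j}\big)^2\lesssim\gamma+\delta n .
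\end{equation}

In case (i) take $\gamma=n$. Since $\sum k_j\log k_j\ge0$, we have $\sum k_jf_j\le\sum k_jg_j\le-50n/8+2n$. The other two bounds are immediate.

In cases (ii) and (iii) take $\gamma=\sum k_j\phi(f_j)$. As $f_j\ge-51$, we have $\sum f_j^2\lesssim\gamma$. Let $a=\sum(e^{g_j}-Q_j)\ge0$. In case (iii), $a\le2\delta n$. In case (ii), $a\le4q\le\gamma/2$, because $k_j\phi(f_j)\ge24$ for $j\le q$. Finally,
\[
\sum_jk_jf_j=-\gamma+a,\qquad\big(\sqrt{Q_j}-\sqrt{k_j}\big)^2\le2(e^{g_j}-Q_j)+2k_j\phi(f_j),
\]
and \eqref{eq:row} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $F_0=F(W_0,V_0)$. For any $(W,V)$, take $f$ and $\Gamma$ from Lemma \ref{lem:majorant}. Since $K\ge0$ and $K=Q^0+R+n(M-M_d)$,
\[
F(W,V)-F_0=\E\big[K\log(Q/Q^0)\big]\le\E[Q^0f]+\E[Rf]+\frac1n\ip{M-M_d}{f},
\]
where $\ip AB=\Tr(A^TB)$. Separating the entries with $|f_{ij}|\le1$ from the others and using \eqref{eq:R}, we get $\E[Rf]\lesssim\eps\tau\sqrt\Gamma+\eps^2\Gamma$. By the duality of the operator and nuclear norms, the last term is at most $\sigma_{d+1}(\rank(f)\,\E f^2)^{1/2}\lesssim\sigma_{d+1}\sqrt{\ell\Gamma}$. Since $\eps\le\eps_0$ and $\delta\le\eps^2\tau^2$, Young's inequality gives
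\begin{equation}\label{eq:master}
F(W,V)-F_0\le-\frac\Gamma4+C\big(\eps^2\tau^2+\ell\sigma_{d+1}^2\big).
\end{equation}
If the left side is nonnegative, this bounds $\Gamma$ and proves \eqref{eq:hell}. Taylor expansion gives $\log\E_je^{t_{ij}}=(\frac12+\mathcal O(\eps))\E_jt_{ij}^2$. Hence $F_0=\tau^2-\Phi(W_0,V_0)=(\frac12+\mathcal O(\eps))\tau^2$, and \eqref{eq:master} also proves \eqref{eq:value}.
\end{proof}

\subsection{The symmetric functional}

Given $W$, let $x_i=w_i-\bar w$ be the rows of $X=\Pi W$, and put
\[
b_j=\ip{\bar w}{x_j},\qquad\Sigma=\tfrac1nX^TX,\qquad A=\tfrac1nXX^T,\qquad q_j=\sum_iP_{ij}-1 .
\]
Then $\E b=0$ and $\|A\|_F=\|\Sigma\|_F$. Since $M$ annihilates constants, \eqref{eq:F} becomes
\begin{equation}\label{eq:Fsym}
F(W)=\ip SA+\E[qb]-\Phi(W),\qquad\Phi(W)=\E_i\log\E_je^{\ip{x_i}{x_j}+b_j}.
\end{equation}
We write $\mathbf E$ for expectation over auxiliary random variables.

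\begin{lemma}\label{lem:dual}
Let $Y,Y'$ be independent copies of a random vector in $\mathbb R^d$ with $\mathbf Ee^{\ip Y{Y'}}<\infty$. For every $W$,
\[
\Phi(W)\ge2\,\E_i\log\mathbf Ee^{\ip{x_i}Y}-\log\mathbf Ee^{\ip Y{Y'}}.
\]
\end{lemma}

\begin{proof}
Let $N_i=\E_je^{\ip{x_i}{x_j}+b_j}$ and $a_i=(e^{b_i}/N_i)^{1/2}$. Then $2a_ia_j\le e^{b_j}/N_i+e^{b_i}/N_j$, so $\E[a_ia_je^{\ip{x_i}{x_j}}]\le1$. The kernel $e^{\ip xy}$ is the inner product, in $L^2$ of the standard Gaussian measure, of the positive functions $e^{\ip x\cdot-\|x\|^2/2}$ and $e^{\ip y\cdot-\|y\|^2/2}$. By Cauchy--Schwarz,
\[
\big(\E_i\,a_i\mathbf Ee^{\ip{x_i}Y}\big)^2\le\mathbf Ee^{\ip Y{Y'}}.
\]
Take logarithms, apply Jensen's inequality, and use $2\E_i\log a_i=-\Phi(W)$.
\end{proof}

Let $Y$ be a centered Gaussian whose covariance has the eigenvectors of $\Sigma$ and eigenvalues $\rho_k\in[0,1)$. Then $\log\mathbf Ee^{\ip Y{Y'}}=\sum_kJ(\rho_k)$. Optimizing over the $\rho_k$ gives
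\begin{equation}\label{eq:gauss}
\Phi(W)\ge\Tr\psi(\Sigma),\qquad\psi(s)=\max_{0\le\rho<1}\big(\rho s-J(\rho)\big).
\end{equation}
The function $\psi$ is convex, $\psi(0)=0$, and $\psi'(s)=s(1-\psi'(s)^2)$. Hence $s-s^3\le\psi'(s)\le s$ and $\psi'(s)/s$ decreases. It follows that $s\mapsto\psi(\sqrt s)$ is concave, and so subadditive. Consequently
\begin{equation}\label{eq:psi}
\Phi(W)\ge\psi(\|\Sigma\|_F),\qquad\psi(s)\ge\frac{s^2}2-\frac{s^4}4,\qquad\psi(s)\ge\frac{h(s)}4,
\end{equation}
where the last bound uses convexity for $s\ge1$.

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Let $F(W)\ge F(Z)$. Multiplying $W$ on the right by an orthogonal matrix, we may assume that $Z^TX$ is symmetric and positive semidefinite. Put
\[
\Lambda=\tfrac1nZ^TZ,\qquad A_0=\tfrac1nZZ^T,\qquad\Delta=X-Z,\qquad\cE=\|A-A_0\|_F,\qquad\mu=\E t^3 .
\]
The first assertion is that $\cE\lesssim\eta\tau$. Note that $|\mu|\le\eps\tau^2$ and $\E_jt_{ij}^2=z_i^T\Lambda z_i\le\eps\tau$. The function $\phi_4(x)=\phi(x)-x^2/2-x^3/6$ is convex and nonnegative, and is at most $x^4/12$ on $[-1,1]$. From $\Phi(Z)\le\E e^t-1$ we get
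\begin{equation}\label{eq:FZ}
F(Z)\ge\frac{\tau^2}2-\frac\mu6-\eps^2\tau^2\ge0 .
\end{equation}

\emph{Step 1: linear algebra.} Let $\Pi_\perp$ project onto the orthogonal complement of $u_1,\dots,u_d$. The matrix $A_0$ is a best rank-$d$ approximation of $A_0+\lambda_d\Pi_\perp$. Comparing it with $A$ gives $2\lambda_d\ip{\Pi_\perp}A\le\cE^2$. Since $S-A_0\preceq\lambda_{d+1}\Pi_\perp$ and $(S-A_0)A_0=0$,
\begin{equation}\label{eq:gap}
\ip{S-A_0}{A-A_0}\le\frac{1-\kappa}2\cE^2,\qquad\text{that is,}\qquad\ip SA-\frac12\|\Sigma\|_F^2\le\frac{\tau^2}2-\frac\kappa2\cE^2 .
\end{equation}
We also have
\begin{equation}\label{eq:procrustes}
\|\Sigma-\Lambda\|_F\le\cE,\qquad\E\ip{\Delta_i}{z_j}^2=\E_i\Delta_i^T\Lambda\Delta_i\le\tfrac32\cE^2 .
\end{equation}
After expanding the squares, the first inequality reads $\|Z^TX\|_F^2\le\|XZ^T\|_F^2$. It holds because $\|Z^TX\|_F^2=\Tr((Z^TX)^2)=\Tr((XZ^T)^2)$. For the second, let $a=\Delta^T\Delta/n\succeq0$ and $c=Z^T\Delta/n$. Then $c$ is symmetric, $\Lambda+c\succeq0$, and
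\begin{align*}
\cE^2&=2\ip a\Lambda+2\|c\|_F^2+4\ip ac+\|a\|_F^2\\
&=\tfrac23\ip a\Lambda+\tfrac43\ip a{\Lambda+c}+\|a+\tfrac43c\|_F^2+\tfrac29\|c\|_F^2\ \ge\ \tfrac23\ip a\Lambda .
\end{align*}

\emph{Step 2: a rough bound.} Let $p\ge0$ and $k>0$ be vectors of mean one. Jensen's inequality and $\log x\le x-1$ give, for every vector $y$,
\begin{equation}\label{eq:gibbs}
\log\E_je^{y_j}\ge\E_j\,p_j(y_j-\log k_j)-\E_j\frac{(p_j-k_j)^2}{k_j}.
\end{equation}
Let $\chi=\operatorname{sign}b-\E\operatorname{sign}b$. Then $|\chi_j|\le2$, $\E\chi^2\le1$ and $\E[\chi b]=\E|b|$. By convexity in $x_i$, followed by \eqref{eq:gibbs} with $k=1$ and $p=1+2\zeta\chi$,
\[
\Phi(W)\ge\log\E e^b\ge2\zeta\E|b|-4\zeta^2 .
\]
Let $s=\|\Sigma\|_F$. Since $A\succeq0$ has rank at most $d$, we have $\ip SA\le\tau s$. So \eqref{eq:Fsym} and \eqref{eq:psi} give
\[
0\le F(W)\le\tau s+2\zeta^2-\tfrac12\Phi(W)\le\tau s+2\tau^2-\tfrac18h(s).
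\]
As $\tau$ is small, this forces $\|\Sigma\|_F\le10\tau$, and hence $\cE\le11\tau$.

\emph{Step 3: the cubic term.} We show that for every $\theta\in(0,1]$,
\begin{equation}\label{eq:cubic}
\Phi(W)\ge\frac12\|\Sigma\|_F^2+\frac\mu6-3\theta\cE^2-C\frac{\eps^2\tau^2}{\theta^2}.
\end{equation}
If $\theta^2<4\eps$, then $|\mu|+\|\Sigma\|_F^4\lesssim\eps^2\tau^2/\theta^2$, and \eqref{eq:cubic} follows from \eqref{eq:psi}. So let $\theta^2\ge4\eps$. We apply Lemma \ref{lem:dual} to
\[
Y=\theta^{-1}\xi z+G .
\]
Here $z$ is a uniformly chosen row of $Z$, $\xi$ is Bernoulli with mean $\theta^3$, $G\sim\mathcal N(0,(1-\theta)\Sigma)$, and the three are independent. Thus $Y$ is centered, has covariance $\Sigma'=\theta\Lambda+(1-\theta)\Sigma$, and has the same third moments as $z$. Therefore
\[
\mathbf Ee^{\ip Y{Y'}}=1+\frac12\|\Sigma'\|_F^2+\frac\mu6+\mathbf E\phi_4(\ip Y{Y'}).
\]
Expand $\ip Y{Y'}$ into four terms. By convexity it suffices to bound $\mathbf E\phi_4(4T)$ for each term $T$.
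\begin{itemize}
\item For $T=\theta^{-2}\xi\xi'\ip z{z'}$ we have $|4T|\le1$, so $\mathbf E\phi_4(4T)\lesssim\theta^{-2}\E t^4\le\theta^{-2}\eps^2\tau^2$.
\item Given $\xi$ and $z$, the term $T=\theta^{-1}\xi\ip z{G'}$ is a centered Gaussian with variance $\nu\le10\xi\eps\tau/\theta^2\le1$. So $\mathbf E\phi_4(4T)=\mathbf E\phi(8\nu)\lesssim\theta^{-1}\eps^2\tau^2$. The other mixed term has the same law.
\item For $T=\ip G{G'}$, let $\rho_k$ be the eigenvalues of $(1-\theta)\Sigma$. Since $\sum\rho_k^2\le100\tau^2$, we get $\mathbf E\phi_4(4T)=\prod_k(1-16\rho_k^2)^{-1/2}-1-8\sum_k\rho_k^2\lesssim\tau^4$.
\end{itemize}
Altogether,
\begin{equation}\label{eq:YY}
\log\mathbf Ee^{\ip Y{Y'}}\le\frac12\|\Sigma'\|_F^2+\frac\mu6+C\frac{\eps^2\tau^2}{\theta^2}.
\end{equation}

Next, $\log\mathbf Ee^{\ip xY}=\frac12x^T\Sigma'x+g(x)$, where
\[
g(x)=\log m(x)-\frac\theta2x^T\Lambda x,\qquad m(x)=1-\theta^3+\theta^3\E_je^{\ip x{z_j}/\theta}.
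\]
Since $\log m$ is convex, the inequality
\[
g(x_i)\ge g(z_i)+\ip{\nabla g(z_i)}{\Delta_i}-\frac\theta2\Delta_i^T\Lambda\Delta_i
\]
holds however large $x_i$ is. We therefore only need to expand $g$ at the small vectors $z_i$. As $|t_{ij}|\le\theta$, the number $m(z_i)-1=\theta^3\E_j\phi(t_{ij}/\theta)$ lies in $[0,\eps\tau]$. It is at least $\frac\theta2\E_jt_{ij}^2+\frac16\E_jt_{ij}^3$, because $\phi_4\ge0$. Using $\log(1+x)\ge x-x^2/2$, we get $\E_ig(z_i)\ge\mu/6-\eps^2\tau^2/2$. Moreover $\nabla g(z_i)=\E_jr_{ij}z_j$, where
\[
r_{ij}=\frac{\theta^2(e^{t_{ij}/\theta}-1)}{m(z_i)}-\theta t_{ij},\qquad|r_{ij}|\le t_{ij}^2+\eps\tau|t_{ij}|\le2\eps|t_{ij}| .
\]
Cauchy--Schwarz and \eqref{eq:procrustes} now give
\[
2\E_ig(x_i)\ge\frac\mu3-\eps^2\tau^2-5\eps\tau\cE-\frac32\theta\cE^2 .
\]
Insert this and \eqref{eq:YY} into Lemma \ref{lem:dual}. Since
\[
\ip{\Sigma'}\Sigma-\frac12\|\Sigma'\|_F^2=\frac12\|\Sigma\|_F^2-\frac{\theta^2}2\|\Sigma-\Lambda\|_F^2\ge\frac12\|\Sigma\|_F^2-\frac\theta2\cE^2
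\]
and $5\eps\tau\cE\le\theta\cE^2+7\eps^2\tau^2/\theta$, we obtain \eqref{eq:cubic}. Together with \eqref{eq:Fsym} and \eqref{eq:gap}, it yields
\begin{equation}\label{eq:key}
F(W)\le\frac{\tau^2}2-\frac\mu6-\Big(\frac\kappa2-3\theta\Big)\cE^2+\zeta\E|b|+C\frac{\eps^2\tau^2}{\theta^2}.
\end{equation}

\emph{Step 4: the mean.} Let $0<\beta\le\frac14$. In row $i$, apply \eqref{eq:gibbs} with $y_j=\ip{x_i}{x_j}+b_j$, $k_j=Q^0_{ij}$ and $p_j=k_j+\beta\chi_j$. With $D=n(A-A_0)$, averaging over $i$ gives
\[
\Phi(W)\ge\Phi(Z)+\E\big[(Q^0_{ij}+\beta\chi_j)(D_{ij}+b_j)\big]-2\beta^2 .
\]
The columns of $D$ have mean zero. Hence $\E[\chi_jD_{ij}]=0$, and \eqref{eq:R} gives $\E[Q^0D]\ge\ip{A_0}{A-A_0}-3\eps\tau\cE$. Since $t$ is symmetric and $1\le\E_le^{t_{il}}\le1+\eps\tau$, we have $|\E_iQ^0_{ij}-1|\le\eps\tau$, and so $|\E[Q^0_{ij}b_j]|\le\eps\tau\E|b|$. By \eqref{eq:Fsym} and \eqref{eq:gap},
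\[
0\le F(W)-F(Z)\le\tfrac12\cE^2+3\eps\tau\cE+2\beta^2-(\beta-\zeta-\eps\tau)\E|b| .
\]
Step 2 allows the choice $\beta=2(\zeta+\eps\tau)+\cE$, which gives $\E|b|\lesssim\zeta+\eps\tau+\cE$.

\emph{Step 5: conclusion.} Take $\theta=\kappa/12$ in \eqref{eq:key} and compare with \eqref{eq:FZ}:
\[
\kappa\cE^2\lesssim\zeta(\zeta+\eps\tau+\cE)+\eps^2\tau^2/\kappa^2 .
\]
Hence $\cE\lesssim\eta\tau$, which is the first assertion, and also $\E|b|\lesssim\eta\tau$.

By \eqref{eq:procrustes} and $\tau\le\eps$, we have $(\E_i\|\Delta_i\|^2)^{1/2}\lesssim\eta\eps/\sqrt{\lambda_d}=\eta'\lambda_d/\sqrt\eps\le\eta'\sqrt{\lambda_d}$. Moreover $\lambda_d\|\bar w\|^2\le\E_j\ip{\bar w}{z_j}^2\le\sqrt\eps\,\|\bar w\|\,\E_j|\ip{\bar w}{z_j}|$. Therefore
\[
\E|b|\ge\E_j|\ip{\bar w}{z_j}|-\|\bar w\|\,\E_j\|\Delta_j\|\ge(1-C\eta')\frac{\lambda_d}{\sqrt\eps}\|\bar w\| .
\]
If $\eta'\le\eps_0$, it follows that $\|\bar w\|\lesssim\eta'\sqrt{\lambda_d}$. Since $\|Z\|_F^2\ge n\lambda_d$, this proves the second estimate. In particular the closed set $\{F\ge F(Z)\}$ is bounded, so the maximum is attained.
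\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
(a) Write $A=\sum_ks_ke_ke_k^T$, where the $e_k$ form an orthonormal basis of $\mathcal W$. We have $s\lambda-\psi(s)\le J(\lambda)$ for all $s\ge0$ and $\lambda<1$. So \eqref{eq:Fsym} and \eqref{eq:gauss} give
\[
F(W)\le\sum_k\big(s_k\ip{e_k}{Se_k}-\psi(s_k)\big)\le\sum_k\ip{e_k}{J(S)e_k}=\sum_{l=1}^np_lJ(\lambda_l),
\]
where $p_l=1-\operatorname{dist}(u_l,\mathcal W)^2$. Since $\sum p_l\le d$, we have $\sum_{l>d}p_l\le\sum_{l\le d}(1-p_l)$. The claim follows because $J$ is nonnegative and nondecreasing.

(b) Formulas \eqref{eq:F} and \eqref{eq:gauss} hold for any real $P$. Use $\rho=1-\alpha/2$ in \eqref{eq:gauss}, and note that $\|W\|_F^2/n=\|\bar w\|^2+\Tr\Sigma$. This gives
\[
0\le F(W)\le\frac{1-\alpha}n\|W\|_F^2-\|\bar w\|^2-\rho\Tr\Sigma+dJ(\rho)\le-\frac\alpha{2n}\|W\|_F^2+\frac d2\log\frac2\alpha .\qedhere
\]
\end{proof}

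\section{Examples}

\subsection{A hyperbolic staircase}

We construct symmetric stochastic matrices with $\eps=2\sigma_1\to0$ and $\sigma_2\lesssim\sigma_1/\sqrt{\log(1/\sigma_1)}$ such that, for $d=1$, every $(w,v)$ with $F(w,v)\ge\sup F-\tau^2$ has $H(Q,Q^0)\ge\tau$. These near-maximizers are farther from the spectral embedding than the zero embedding is. So $\ell$ cannot be replaced by $o(\log(1/\tau))$ in \eqref{eq:hell}.

Let $n=2m$, with $m$ even and large. Put $G_{ij}=1$ if $ij\le m$ and $G_{ij}=0$ otherwise. Let $p_i=\E_jG_{ij}\le\frac12$ and $\bar p=\E G\asymp(\log m)/m$. Since $\sum_jG_{ij}j^{-1/2}\le2\sqrt m\,i^{-1/2}$, the Schur test gives $\|G\|\le2\sqrt m$. Hence $\E p^2\le1/m$. Let $c$ be the indicator vector of $\{j>m\}$, let $a_j=\sqrt2(-1)^jc_j$, and let $\sigma=c_0\sqrt{\bar p}$ for a small universal constant $c_0$. Define $P=K/n$ by
\[
K_{ij}=1+\sigma a_ia_j-G_{ij}+2p_ic_j+2c_ip_j-4\bar p\,c_ic_j .
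\]
This matrix is symmetric and nonnegative, has row means $1$, and vanishes where $G=1$. The symmetric matrix $M-\sigma aa^T/n$ annihilates $a$ and has norm $\lesssim m^{-1/2}$. For large $m$ we thus have $\tau=\sigma_1=\sigma$, $t=\sigma aa^T$, and $\sigma_2\lesssim\sigma/\sqrt{\log(1/\sigma)}$.

Take $w_i=\omega^{np_i+1/2}$ and $v_j=-\omega^{-j}$, and let $\omega\to\infty$. Then $w_iv_j$ tends to $-\infty$ where $G_{ij}=1$ and to $0$ elsewhere. The kernel converges to $Q^\infty_{ij}=(1-G_{ij})/(1-p_i)$. By $\log x\le x-1$,
\[
\E[K\log K]-\sup F\le\E\Big[1_{G=0}\frac{(K-Q^\infty)^2}{Q^\infty}\Big]\lesssim\sigma^2+\E p^2\le2\sigma^2
\]
for large $m$. If $F(w,v)\ge\sup F-\sigma^2$, then $H(K,Q)^2\le\E[K\log(K/Q)]\lesssim\sigma^2$, with a constant independent of $c_0$. Where $G=1$ we have $K=0$ and $Q^0=1$, so $H(K,Q^0)\ge\sqrt{\bar p}=\sigma/c_0$. For small $c_0$, the triangle inequality gives $H(Q,Q^0)\ge\sigma$.

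Theorem \ref{thm:sym} applies to the same matrices with $\zeta=0$, $\kappa\to1$ and $\eta'\to0$. Their symmetric maximizers are therefore asymptotically spectral.

\subsection{A second logarithm in higher dimensions}

Fix $d\ge2$ and let $n$ be large. For each integer $2\le p\le\sqrt n$, let $\lfloor n/p^2\rfloor$ rows of $K$ equal
\[
(0,\dots,0,p,1,\dots,1),\qquad\text{with }p\text{ in position }p .
\]
This uses at most $2n/3$ rows. After subtracting $1$ from each entry, these vectors are orthogonal for different $p$ and have squared norm $p(p-1)$. They therefore form a submatrix of $M$ of norm at most $n^{-1/2}$.

Fill the other rows of $K$ with ones. Among these rows and the columns $j>\sqrt n$, choose $d$ square blocks of even side $m\asymp n/d$, with no row or column in common. On each block add a checkerboard with entries $\pm2\sqrt n/m$. Then
\[
\sigma_1=\dots=\sigma_d=2n^{-1/2},\qquad\sigma_{d+1}\le n^{-1/2},\qquad\eps\to0 .
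\]

We use two coordinates of the embedding. Let $v_j=\omega^{-j}(1,j)$. Let $w_i=\omega^p(\log p)(1-2p,\,2)$ on rows of type $p$, and $w_i=0$ on the other rows. On a row of type $p$,
\[
\ip{w_i}{v_j}=(\log p)\,\omega^{p-j}\big(1+2(j-p)\big).
\]
As $\omega\to\infty$, this tends to $-\infty$, $\log p$ or $0$ according as $j<p$, $j=p$ or $j>p$. So $Q\to K$ on these rows, and
\[
\sup F\ge\frac1{n^2}\sum_{2\le p\le\sqrt n}\Big\lfloor\frac n{p^2}\Big\rfloor p\log p\gtrsim\frac{\log^2n}n .
\]
Since $\tau^2=4d/n$, the factor $\log^2n$ in \eqref{eq:value} cannot be reduced.

\subsection{A skewed eigenvector}

Let $d=1$ and let $n$ be divisible by $6$. Let $u$ take the values $2,-1,0$ on $n/6$, $n/3$, $n/2$ coordinates. Its first four moments are $0,1,1,3$. For $0<\lambda\le\frac12$ and $0<\kappa\le1$, the matrix
\[
P=\tfrac1n\mathbf 1+(1-\kappa)\lambda\Pi+\kappa\lambda\,uu^T/n
\]
is symmetric and stochastic. It has relative gap $\kappa$, and $Z=\sqrt\lambda\,u$, $\tau=\lambda$, $\eps=4\lambda$, $\mu=\lambda^3$.

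\emph{The power of $\eps$ cannot be raised.} Fix $n$ and $\kappa$, and let $\lambda\to0$. By Theorem \ref{thm:sym} a maximizer exists, and up to sign $w=\sqrt\lambda\,u+\mathcal O(\lambda^{3/2})$. Let $s=\E x^2\sim\lambda$. The derivative of $F(\sqrt\beta\,w)$ vanishes at $\beta=1$, so
\[
\ip SA=s\,\E w^2+\tfrac12\E w^3\,\E x^3+\mathcal O(\lambda^4)=s^2+\tfrac12\lambda^3+\mathcal O(\lambda^4).
\]
The left side is $\lambda s+\mathcal O(\lambda^4)$. Thus $\cE\ge|\lambda-s|\sim\lambda^2/2$, and the relative error $\cE/\tau$ is at least $(\frac18-o(1))\eps$.

\emph{The exponent $3/2$ cannot be lowered.} For a large integer $N$, take
\[
n=6N^3,\qquad\lambda=(20N)^{-2},\qquad\kappa=20^{-3}N^{-1}.
\]
Then $\eta'=8\eta\asymp\lambda^{1/4}\to0$, so a maximizer exists. Let $u'$ equal $2,-1,-1$ on three coordinates where $u$ vanishes, and $0$ elsewhere. The test vector
\[
w=\sqrt{\frac{\lambda N}{N+1}}\,(u-Nu')
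\]
uses three large entries to cancel the third moment of $u$. It satisfies $\E w=\E w^3=0$, $\E w^2=\lambda$, $\E w^4\le6N\lambda^2$ and $\|w\|_\infty\le1$. From $\Phi(w)\le\E e^{w_iw_j}-1\le\lambda^2/2+(\E w^4)^2/12$ we get
\[
F(w)\ge\frac{\lambda^2}2-\frac{\kappa\lambda^2}{N+1}-3N^2\lambda^4\ge\frac{\lambda^2}2-\frac{\lambda^3}{12}.
\]
Now apply \eqref{eq:key} to a maximizer, with $\theta=C_1\sqrt\lambda$ and the constant $C_1$ so large that the last term is at most $\lambda^3/24$. This gives $3\theta\cE^2\ge\lambda^3/24$, and therefore
\[
\cE/\tau\gtrsim\lambda^{1/4}\asymp\eps\kappa^{-3/2}.
\]

\end{document}
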